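# More frequent reinsurance renewal can be arbitrarily worse in the Cramér–Lundberg model with capital injections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Cramér–Lundberg insurer that pays dividends, may cover deficits up to a limit $a$ by costly capital injections, and can change its proportional reinsurance only every $h$ time units. We determine when one renewal period is at least as good as another in all such models. If $h'$ divides $h$, the period $h'$ is always at least as good. In every other case, the value with period $h$ can exceed the value with period $h'$ by an arbitrarily large factor, even when $h'$ is much shorter. The examples have bounded claims, zero initial reserve, small safety loadings and a large injection cost. We also prove that the periods for which reinsurance adds no value form a closed additive semigroup. Conversely, for any loadings $0<\eta_1<\eta_2$, any injection cost $k>1$ and any $0<a<\infty$, every such semigroup containing a half-line occurs for a suitable claim law, claim rate and discount rate.

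## 1 Introduction

In this paper, we study how the value of an insurance company depends on the length of its reinsurance contracts. The setting is that of Aljaberi, Khedher and Mnif [1]. The surplus follows a Cramér–Lundberg process, and the retention of a proportional treaty is chosen at fixed renewal dates. The shareholders maximise expected discounted dividends minus the cost of capital injections. We write $v_h$ for the optimal value when the renewal period is $h$.

Continuously adjusted reinsurance is treated, e.g., in [13] for the ruin probability and in [4, 5, 7] for dividends. The problem with capital injections and optional bankruptcy, without reinsurance, is solved for exponential claims in [3]. Yearly changes of retention are considered in [6] for the ruin probability. In [1], the periods $1,3,6,12$ are compared by simulation, and the surplus is seen to grow faster under more frequent renewal. We ask how far this observation extends to a theorem about $v_h$.

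For general control problems, the loss caused by piecewise constant controls as $h\to0$ is bounded in [11, 10] for diffusions. Its leading term is computed in [15] for finite-state jump processes. These results compare a short period with continuous control. Monotonicity in the period is conjectured in [9] for Kelly betting, a different problem that we do not address. The closest work we know is [14]. There the value of a deterministic fluid scheduling problem is shown not to be monotone in the review period, and numerical experiments indicate that randomness smooths this effect.

Our main contribution is to identify the comparisons between two periods that hold in every model. Clearly $v_{h'}\ge v_h$ when $h/h'$ is an integer, which covers all the periods used in [1]. We prove that in every other case $v_h(0)/v_{h'}(0)$ is unbounded over the class of models (Theorem 5.1 and Corollary 5.5). This holds for every bailout limit $a\in[0,\infty]$. The examples have a large injection cost and small loadings, and we show that a small loading of the insurer is necessary.

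We also describe the set of periods for which reinsurance is worthless at every initial reserve. This set is closed and stable under addition (Proposition 3.2). For $0<a<\infty$ and sets containing a half-line, there is no other restriction, whatever the loadings and the injection cost (Theorem 4.1).

Both constructions use the same mechanism. Between claims the surplus moves deterministically, so a contract covers an interval of reserve levels whose length is proportional to $h$. We choose the claim law so that the gain from the contract is governed by the increment of a prescribed function over that interval. The arithmetic is then that of the chord theorems of Lévy [12] and Hopf [8], and the distance function in Lemma 3.4 follows Hopf's idea. To obtain a large ratio, we let the gain compound over many periods. For this we take the retention proportional to capital and use power functions, as in the diffusion model of [7].

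Section 2 states the problem. Section 3 contains the general properties of the value function and two auxiliary lemmas. Section 4 constructs models with prescribed worthless periods, and Section 5 proves the unbounded ratio. Section 6 gives examples and Section 7 concludes.

## 2 Problem formulation

Claims arrive at the jump times $\tau_i$ of a Poisson process with intensity $\lambda>0$. Their sizes $U_i>0$ are independent of each other and of the arrival times, with a common law $F$ of finite mean. We work with the completed natural filtration and put $\nu=\lambda F$. Given safety loadings $0<\eta_1<\eta_2$, let
$$c=(1+\eta_1)\int y\,\nu(dy),\qquad p=(1+\eta_2)\int y\,\nu(dy),\qquad c(\alpha)=c-(1-\alpha)p .$$
With retention $\alpha$, the insurer pays the fraction $\alpha$ of each claim and receives premiums at rate $c(\alpha)$. As in [1], we require $c(\alpha)\geq 0$, that is, $\alpha\in[\underline\alpha,1]$ with $\underline\alpha=1-c/p$.

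Given an initial reserve $x\ge0$, cumulative dividends $L$ and cumulative injections $I$, the surplus is
$$X_t=x+\int_0^tc(\alpha_s)\,ds-\sum_{\tau_i\le t}\alpha_{\tau_i}U_i-L_t+I_t .$$
We fix a discount rate $q>0$, an injection cost $k>1$ and a bailout limit $a\in[0,\infty]$. A *model* is a choice of $(\lambda,F,\eta_1,\eta_2,q,k,a)$.

**Definition 2.1.** Let $h>0$. A strategy $(\alpha,L,I,\sigma)$ is *$h$-admissible* if

1. $\alpha$ is predictable, takes values in $[\underline\alpha,1]$ and is constant on each interval $[nh,(n+1)h)$.
2. $L$ and $I$ are adapted, non-decreasing and càdlàg, with $L_{0-}=I_{0-}=0$ and $\mathbb E\int_{[0,\infty)} e^{-qt}dI_t<\infty$.
3. The closing time $\sigma$ is a stopping time, $X_t\ge0$ for $t<\sigma$, and $\sigma\le\tau_i$ whenever $X_{\tau_i-}-\alpha_{\tau_i}U_i<-a$.

The value function is
$$v_h(x)=\sup\ \mathbb E\int_{[0,\sigma)}e^{-qt}(dL_t-k\,dI_t),$$
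where the supremum is over $h$-admissible strategies. We denote by $V(x)$ the same supremum restricted to $\alpha\equiv1$.

Thus a deficit larger than $a$ causes ruin. A smaller deficit is covered at once, as in [1, Section 4], unless the shareholders close the company. For $a=\infty$ they choose the bailout limit themselves, as in [3]. The *$(a,b)$ policy* covers every deficit of size at most $a$ and pays out all surplus above $b$.

**Definition 2.2.** The set of *worthless periods* is
$$Z=\{h>0:\ v_h(x)=V(x)\text{ for all }x\ge0\}.$$
A set $S\subset(0,\infty)$ is a *closed semigroup* if it is closed in $(0,\infty)$ and $S+S\subset S$.

## 3 The Value Function and the Renewal Period

The results of this section hold in every model. We proceed in three steps.

1. We give the elementary comparisons between periods.
2. We show that $Z$ is a closed semigroup.
3. We prove the two lemmas used in both constructions.

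### 3.1 Elementary Bounds

**Proposition 3.1.** *For $h>0$ and $x\ge0$, the following hold.*

1. *$V(x)\le v_h(x)\le v_{h/n}(x)$ for every integer $n\ge1$.*
2. $\displaystyle x+\frac{\eta_1^2}{2(1+\eta_1)(2+\eta_1)}\,\frac cq\le V(x)\le v_h(x)\le x+\frac cq .$

*In particular, $v_h/v_{h'}\le 2(1+\eta_1)(2+\eta_1)/\eta_1^2$ for all $h,h'>0$.*

*Proof.*

1. The classes of strategies are nested.
2. For $t<\sigma$ we have $L_t-I_t\le x+ct$, and integration by parts gives the upper bound. For the lower bound, pay $x$ at once and then pay dividends at rate $\eta_1c/(2(1+\eta_1))$ until the first deficit. The surplus is a classical risk process with loading $\eta_1/2$ started at zero. It survives forever with probability $\eta_1/(2+\eta_1)$, see [2]. ∎

### 3.2 The Semigroup of Worthless Periods

Let $\mathcal W$ be the set of functions $w:[0,\infty)\to[0,\infty)$ such that $y-x\le w(y)-w(x)\le k(y-x)$ for $x\le y$. For $w\in\mathcal W$ and $t>0$, put
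$$T^\alpha_tw(x)=\sup\ \mathbb E\Big[\int_{[0,t\wedge\sigma)}e^{-qs}(dL_s-k\,dI_s)+e^{-qt}w(X_{t-})\mathbf 1_{\{\sigma\ge t\}}\Big],\tag{3.1}$$
where the retention is the constant $\alpha$. The functions $V$ and $T_t^\alpha w$ belong to $\mathcal W$, since the reserve can be adjusted at time zero by a dividend or an injection.

We use the dynamic programming principle (cf. [5]) in the form
$$T^\alpha_{s+t}=T^\alpha_sT^\alpha_t,\qquad T_h^\alpha V\le v_h .\tag{3.2}$$
The inequality $T^\alpha_{s+t}\le T^\alpha_sT^\alpha_t$ follows by conditioning on the past at time $s$. For the other two inequalities, one concatenates strategies by paying the reserve down to a point of a fine grid and continuing with a nearly optimal strategy for that point.

We also have, for $w\in\mathcal W$,
$$T_h^\alpha w\le w\ \text{ for all }\alpha\quad\Longrightarrow\quad v_h\le w.\tag{3.3}$$
Indeed, fix an $h$-admissible strategy. By conditioning at the renewal dates, the expectation in (3.1) with $t=nh$ is at most $w(x)$ for every $n$. We drop the non-negative terminal term and let $n\to\infty$.

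**Proposition 3.2.** *The set $Z$ is a closed semigroup, possibly empty.*

*Proof.* By (3.2) and (3.3), $h\in Z$ if and only if $T_h^\alpha V\le V$ for all $\alpha$. If $h,h'\in Z$, then
$$T^\alpha_{h+h'}V=T_h^\alpha T_{h'}^\alpha V\le T_h^\alpha V\le V,$$
so $h+h'\in Z$.

For closedness, it suffices to show that $t\mapsto T_t^\alpha V(x)$ is lower semicontinuous at each $h>0$. Take any strategy on $[0,h)$ and continue it without payments until the next deficit. Almost surely there is no claim at time $h$. Hence the random variable in (3.1) is almost surely continuous at $t=h$. For $t$ near $h$, it is dominated by a constant times $1+I_{h-}$. Its expectation is therefore continuous at $h$, and taking the supremum over strategies gives the assertion. ∎

### 3.3 Two Auxiliary Lemmas

We extend a function $\Phi\ge0$ on $[0,\infty)$ to negative arguments by
$$\Phi(y)=(\Phi(0)+ky)^+\mathbf 1_{\{y\ge-a\}},\qquad y<0,\tag{3.4}$$
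and we define
$$\mathcal G^\alpha\Phi(x)=c(\alpha)\Phi'(x)+\int\Phi(x-\alpha y)\,\nu(dy)-(\lambda+q)\Phi(x).$$
The first lemma is a standard verification argument. The variable $s$ is the time remaining until renewal.

**Lemma 3.3.** *Let $h>0$ and $w\in\mathcal W$. Suppose that for each $\alpha\in[\underline\alpha,1]$ there is a non-negative $\Phi\in C^1([0,h]\times[0,\infty))$ such that*

- *(i) $\Phi(0,\cdot)=w$ and $\Phi(h,\cdot)\le w$,*
- *(ii) $1\le\partial_x\Phi\le k$,*
- *(iii) $\mathcal G^\alpha\Phi-\partial_s\Phi\le0$.*

*Then $v_h\le w$.*

*Proof.* Fix a strategy with constant retention $\alpha$ and apply Itô's formula to
$$e^{-qt}\Phi(h-t,X_t)\mathbf 1_{\{t<\sigma\}}+\int_{[0,t]\cap[0,\sigma)}e^{-qu}(dL_u-k\,dI_u).$$
By (ii), dividends and injections do not increase this process. Neither does closing, since $\Phi\ge0$. If a claim takes the surplus to $y<0$, then any admissible response yields at most the value (3.4), net of its cost.

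The compensated claim term is a martingale, because $\Phi$ has linear growth and $X_t\le x+ch+I_h$. By (iii), the process is thus a supermartingale, with value $\Phi(h,x)$ at time $0-$. Now (i) gives $T_h^\alpha w\le w$, and (3.3) applies. ∎

**Lemma 3.4.** *Let $S$ be a closed semigroup containing $[H,\infty)$, where $H>0$. There is a smooth function $D:\mathbb R\to[0,1]$ such that*

1. *$D'=0$ outside $[-H,H]$,*
2. *$D(y+h)\le D(y)$ for all $y\in\mathbb R$ and $h\in S$,*
3. *$D(0)=0<D(h)$ for all $h\in(0,\infty)\setminus S$.*

*Proof.* The set $S_0=S\cup\{0\}$ is closed in $\mathbb R$. For $h\in S$ we have $S_0+h\subset S_0$, so $\operatorname{dist}(y+h,S_0)\le\operatorname{dist}(y,S_0)$.

Put $\varepsilon_n=H/(3n)$. Let $D_n$ be the convolution of the indicator of $\{\operatorname{dist}(\cdot,S_0)>2\varepsilon_n\}$ with a smooth probability density supported in $[-\varepsilon_n,\varepsilon_n]$. Then $D_n$ satisfies property 2. It vanishes on $S_0$ and equals $1$ where $\operatorname{dist}(\cdot,S_0)>3\varepsilon_n$, in particular on $(-\infty,-H)$. The function $D=\sum_{n\ge1}2^{-n}D_n/\|D_n\|_{C^n}$ has all the required properties. ∎

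## 4 Explicit models with prescribed worthless periods

In this section we prove the converse of Proposition 3.2. We construct a candidate value function together with the claim law, and then verify the candidate.

**Theorem 4.1.** *Fix $0<\eta_1<\eta_2$, $k>1$ and $0<a<\infty$. Let $S\subset(0,\infty)$ contain a half-line $[H,\infty)$. There exist $\lambda$, $F$ and $q$ for which $Z=S$ if and only if $S$ is a closed semigroup. They can be chosen so that $V$ is attained by an $(a,b)$ policy.*

Necessity is Proposition 3.2. For the rest of the section, $S$ is a closed semigroup and $D$ is given by Lemma 3.4.

### 4.1 The claim law and the candidate value function

Put $\varrho=(1+\eta_2)/(1+\eta_1)$, so that $\underline\alpha=1-1/\varrho$, and put $\kappa=\underline\alpha/2$. Choose $\ell>0$ so small that, with $u_0=(1+\ell/a)^\varrho$,
$$4\ell\le\underline\alpha a,\qquad u_0<k,\qquad k(1-1/u_0)<\tfrac12 .$$
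Set $c=\ell/(6H)$, $p=\varrho c$ and $x_0=4cH$. For small $r,\delta>0$, define
$$g(x)=\delta e^{rx/c}D'\Big(\frac{x-x_0}{c}\Big),\qquad j=\frac{cu_0}{r}-ka>0 .$$
The number $r$ will be $\lambda+q$, and $cg$ will be the marginal gain from reinsurance per unit of time. The function $g$ vanishes outside $[3cH,5cH]$, and
$$\int_0^he^{-rt}g(x+ct)\,dt=\delta e^{rx/c}\Big[D\Big(\frac{x-x_0}c+h\Big)-D\Big(\frac{x-x_0}c\Big)\Big].\tag{4.1}$$

Write $z=x+a$. For $x\in[0,2\ell]$, let $(W,m,\bar m)$ solve the linear system
$$W'(x)=\frac rcW(x)-m(z)-\frac kj\bar m(z),\tag{4.2}$$
$$zm'(z)+\frac kj\big(zm(z)-\bar m(z)\big)=\varrho W'(x)+g(x),\tag{4.3}$$
with $\bar m'=m$, $W(0)=cu_0/r$ and $m(a)=\bar m(a)=0$.

In the unknowns $(W-W(0),m,\bar m)$, the coefficients converge uniformly as $(r,\delta)\to(0,0)$. The limit system is $W'=u_0-m$, $zm'=\varrho W'$. Consequently
$$W'(x)\to u_0(z/a)^{-\varrho},\qquad m(z)\to u_0-u_0(z/a)^{-\varrho}\qquad\text{in }C^1 .$$
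For small $r$ and $\delta$, we thus have $W''<0$ and $m'>0$. There is a unique $b$ with $W'(b)=1$. It tends to $\ell$, so we may assume $5cH<b<2\ell$. Since $\varrho-1>\kappa$, we also have
$$(zW')'\le-\kappa\ \text{ on }[0,b],\qquad 1+\varepsilon_0\le W'\le k-\varepsilon_0\ \text{ on }[0,5cH],\tag{4.4}$$
where $\varepsilon_0>0$ does not depend on $r$ or $\delta$.

We now redefine $W(x)=W(b)+x-b$ for $x\ge b$ and $m(z)=m(a+b)$ for $z\ge a+b$, keeping $\bar m'=m$. Then $W\in\mathcal W\cap C^1$, and its extension (3.4) equals $j+k(y+a)$ on $[-a,0]$.

Let
$$\nu_1(dy)=\frac cj\,m'(y)\mathbf 1_{(a,a+b)}(y)\,dy,$$
and let $\lambda_1$ be its total mass. As $\lambda_1/r\to1-1/u_0$, for small $r$ and $\delta$ we have
$$k\lambda_1\le\frac r2,\qquad k\int y\,\nu_1(dy)\le\min\Big\{\frac p2,\frac c{1+\eta_1}\Big\}.\tag{4.5}$$

Finally, let $\nu$ be $\nu_1$ plus an atom of mass $\lambda_2$ at a large point $y_\infty$, where
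$$\lambda_2y_\infty=\frac c{1+\eta_1}-\int y\,\nu_1(dy).$$
The premium rates of this model are exactly $c$ and $p$. Put $\lambda=\lambda_1+\lambda_2$ and $q=r-\lambda$. For large $y_\infty$ we have $q\ge r/4$ and $\underline\alpha y_\infty-a>b$. We fix $r$ first, then take $\delta$ small, and then take $y_\infty$ large.

Denote by $\mathcal G_1^\alpha$ the operator $\mathcal G^\alpha$ with $\nu_1$ in place of $\nu$ in the integral, and with $\lambda+q=r$ unchanged. The two operators agree for $x<\underline\alpha y_\infty-a$, where the large claim always causes ruin. Define
$$\psi_\alpha(x)=c\int_\alpha^1g\Big(\frac{x+a}\beta-a\Big)\frac{d\beta}\beta-\frac{p\kappa}2(1-\alpha)^2 .$$

**Proposition 4.2.** *The following hold.*

1. *$\mathcal G_1^1W=0$ on $[0,b]$.*
2. *$\mathcal G_1^\alpha W/(1-\alpha)\to cg$ uniformly on $[0,5cH]$ as $\alpha\uparrow1$.*
3. *$\mathcal G_1^\alpha W(x)\le\psi_\alpha(x)-\frac r2(x-b)^+$ for all $x\ge0$ and $\alpha\in[\underline\alpha,1]$.*

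*Proof.* Let $x\in[0,b]$, $\beta\in[\underline\alpha,1]$ and $\zeta=z/\beta$. Since $\underline\alpha a>b$, every claim produces a deficit. Hence
$$K(\beta):=\int W(x-\beta y)\,\nu_1(dy)=c\,m(\zeta)+\frac{ck}j\,\beta\,\bar m(\zeta).$$
Taking $\beta=1$ and using (4.2) gives assertion 1. It follows that
$$\mathcal G_1^\alpha W(x)=\int_\alpha^1\big(-K'(\beta)-pW'(x)\big)\,d\beta,\tag{4.6}$$
where
$$-K'(\beta)=\frac c\beta\,\zeta m'(\zeta)+\frac{ck}j\big(\zeta m(\zeta)-\bar m(\zeta)\big).$$
For $x\le5cH$ and $\beta$ near $1$, the integrand in (4.6) is jointly continuous. By (4.3), it equals $cg(x)$ at $\beta=1$. This proves assertion 2.

For assertion 3, note that $\zeta m(\zeta)-\bar m(\zeta)=\int_a^\zeta ym'(y)\,dy\ge0$. If $\zeta<a+b$, then (4.3) and (4.4) give
$$-K'(\beta)\le\frac{pW'(\zeta-a)+cg(\zeta-a)}\beta,\qquad \frac{W'(\zeta-a)}\beta\le W'(x)-\kappa(1-\beta).$$
So the integrand in (4.6) is at most $cg(\zeta-a)/\beta-p\kappa(1-\beta)$. If $\zeta>a+b$, then $-K'(\beta)=k\int y\,\nu_1(dy)\le p/2$ and $g(\zeta-a)=0$, so the same bound holds. Integration proves assertion 3 on $[0,b]$.

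Now let $x\ge b$. Then $x-y\ge-a$ for $\nu_1$-almost every $y$, and $W$ is $k$-Lipschitz on $[-a,\infty)$. Using $\mathcal G_1^1W(b)=0$, we obtain
$$\mathcal G_1^\alpha W(x)\le(k\lambda_1-r)(x-b)+(1-\alpha)\Big(k\int y\,\nu_1(dy)-p\Big).$$
Assertion 3 follows from (4.5), because $\psi_\alpha(x)=-p\kappa(1-\alpha)^2/2$ here. ∎

### 4.2 Proof of Theorem 4.1

*Step 1: $v_h\le W$ for $h\in S\cap(0,2H]$.* All terms $O(\delta)$ below are uniform in $\alpha$, $x$, $s\le h\le 2H$ and $y_\infty$.

Since $g=O(\delta)$, there is a constant $C_0$ such that $\psi_\alpha\le0$ whenever $1-\alpha\ge C_0\delta$. For these $\alpha$ we replace $\psi_\alpha$ by $0$, which preserves Proposition 4.2(3). For small $\delta$ and every $\alpha$, we then have:

- $\psi_\alpha$ and $\psi_\alpha'$ are $O(\delta)$;
- $\psi_\alpha$ is constant on $[5cH,\infty)$;
- $\psi_\alpha\le0$ on $[0,2cH]$, because $(2cH+a)/\alpha-a<3cH$ when $1-\alpha<C_0\delta$.

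We apply Lemma 3.3 with $w=W$ and
$$\Phi(s,x)=W(x)+\varphi(s,x),\qquad\varphi(s,x)=\int_0^se^{-rt}\psi_\alpha(x+c(\alpha)t)\,dt .$$
The derivative $\partial_x\varphi$ is $O(\delta)$ and vanishes for $x\ge5cH$. Hence (ii) follows from (4.4). Also $\Phi(s,x)\ge x$ for small $\delta$.

For (iii), we use $c(\alpha)\partial_x\varphi-r\varphi-\partial_s\varphi=-\psi_\alpha$. By Proposition 4.2(3),
$$\mathcal G_1^\alpha\Phi-\partial_s\Phi\le-\frac r2(x-b)^++\int\big(\Phi(s,x-\alpha y)-W(x-\alpha y)\big)\,\nu_1(dy).$$
Since $\varphi(s,0)\le0$, we have $\Phi\le W$ at negative arguments. So the right-hand side is non-positive for $x\le\underline\alpha a$. For $x>\underline\alpha a$, it is at most $-r\ell+O(\delta)<0$. This proves (iii) for $x<\underline\alpha y_\infty-a$. For larger $x$, monotonicity of $\Phi(s,\cdot)$ on $\mathbb R$ gives
$$\mathcal G^\alpha\Phi-\partial_s\Phi\le c-rx/4+O(\delta),$$
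which is negative once $y_\infty$ is large.

For (i), we must show $\varphi(h,\cdot)\le0$. This is trivial if $\psi_\alpha$ was replaced by $0$. Otherwise,
$$\varphi(h,x)=c\int_\alpha^1\int_0^he^{-rt}g\Big(\frac z\beta-a+\frac{c(\alpha)}\beta t\Big)dt\,\frac{d\beta}\beta-\frac{p\kappa}2(1-\alpha)^2\int_0^he^{-rt}dt .$$
If the speed $c(\alpha)/\beta$ is replaced by $c$, the inner integral is non-positive, by (4.1) and Lemma 3.4(2). Moreover, $|c(\alpha)/\beta-c|\le p(1-\alpha)/\underline\alpha$ and $g'=O(\delta)$. Therefore
$$\varphi(h,x)\le(1-\alpha)^2\Big(O(\delta)-\frac{p\kappa}2\Big)\int_0^he^{-rt}dt\le0 .$$

*Step 2: $W=V$ and $S\subset Z$.* The function $W$ has slope $1$ on $[b,\infty)$ and slope $k$ on $[-a,0]$. Under the $(a,b)$ policy with retention $\alpha$, Itô's formula therefore shows that the expectation in (3.1), with $w=W$, equals
$$W(x)+\mathbb E\int_0^{t\wedge\sigma}e^{-qs}\,\mathcal G^\alpha W(X_s)\,ds.\tag{4.7}$$
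Take $\alpha=1$ and let $t\to\infty$. By Proposition 4.2(1), this policy has value $W$. Thus $W\le V\le v_H\le W$, and Step 1 gives $S\cap(0,2H]\subset Z$. In particular $[H,2H]\subset Z$, so $[H,\infty)\subset Z$ by Proposition 3.2.

*Step 3: $Z\subset S$.* Let $h\notin S$, so that $h<H$. Start at $x_0$ and use the $(a,b)$ policy with retention $\alpha$ on $[0,h)$. Before the first claim, $X_t=x_0+c(\alpha)t\le5cH$. After it, either the company is ruined or $X_t\in[0,cH]$, where $g=0$. By (3.2), (4.7), Proposition 4.2(2) and (4.1),
$$v_h(x_0)-V(x_0)\ge(1-\alpha)\big(c\,\delta e^{rx_0/c}D(h)+o(1)\big)\qquad\text{as }\alpha\uparrow1 .$$
Since $D(h)>0$, we conclude that $h\notin Z$. ∎

## 5 Unbounded loss from more frequent renewal

The gains exhibited in Section 4 are small. We now show that the choice of period can account for almost the whole value of the company.

**Theorem 5.1.** *Let $S$ be a closed semigroup, let $B\subset(0,\infty)\setminus S$ be non-empty and compact, and let $\Gamma>0$. There exist $\lambda,q>0$, loadings $0<\eta_1<\eta_2$, a cost $k>1$, and a claim law with bounded density and bounded support such that, for every $a\in[0,\infty]$,*
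$$v_h(0)\ge\Gamma\,v_{h'}(0)\qquad\text{for all }h\in B,\ h'\in S .$$

### 5.1 The model

Choose $H>\max B$ and replace $S$ by the closed semigroup $S\cup[H,\infty)$. Let $D$ be given by Lemma 3.4, and put
$$\zeta_0=H+1,\qquad q_0=\frac1{2H+2},\qquad D_0(\zeta)=\delta D(\zeta-\zeta_0).$$
Here $\delta\in(0,1/4]$ is fixed so that $|D_0'|\le q_0/8$ and $|D_0''|\le q_0^2$. The derivative $D_0'$ vanishes outside $[1,2H+1]$. Hence
$$\Theta(\zeta)=(\zeta^{-3/2}-1)^++(\zeta^{-1}-q_0)^+-D_0'(\zeta),\qquad\zeta>0,$$
is non-increasing and locally Lipschitz, and it vanishes for $\zeta\ge1/q_0$. Let $\mu(dy)=-\Theta'(y)\,dy$, so that $\Theta$ is the tail of $\mu$.

In this section, $C$ denotes constants that depend only on $H$ and $D_0$. Directly from the definition,
$$\frac1\zeta-\Theta(\zeta)\le q_0+D_0'(\zeta),\quad\text{with equality on }[1,2H+1],\tag{5.1}$$
and
$$\frac1\zeta+\frac1\zeta\int_\zeta^\infty y\,\mu(dy)\le C(1+\Theta(\zeta)),\qquad\int_0^\zeta y^2\mu(dy)\le C\sqrt\zeta .\tag{5.2}$$
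By compactness, there is $q_1>0$ with $\delta D(h)\ge2q_1h$ on $B$. Integrating the equality in (5.1), we get
$$\log\frac{\zeta_0+h}{\zeta_0}-\int_0^h\Theta(\zeta_0+t)\,dt-(q_0+q_1)h\ge q_1h,\qquad h\in B.\tag{5.3}$$

The model depends on three small parameters $\gamma,\varepsilon,\omega\in(0,1)$, chosen in this order:
$$\nu=\gamma\,\mu|_{(\varepsilon,\infty)},\qquad q=\gamma(q_0+q_1),\qquad c=1+\int y\,\nu(dy),\qquad p=c+\omega .$$
These relations determine $\lambda$, $F$ and $0<\eta_1<\eta_2$. The law $F$ has bounded density and bounded support. Moreover,
$$c(\alpha)=\alpha c-(1-\alpha)\omega,\qquad\underline\alpha\le\omega .$$

### 5.2 Upper bound for periods in $S$

**Proposition 5.2.** *For all small $\gamma$ there is $K>0$, independent of $\varepsilon$, $\omega$ and $a$, such that with $k=1+2K\varepsilon^{\gamma-1}$,*
$$v_h(x)\le x+\varepsilon+K(x+\varepsilon)^\gamma\qquad\text{for all }h\in S,\ x\ge0 .$$

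*Proof.* For $s\ge0$ and $\zeta\in\mathbb R$, put
$$\chi(s,\zeta)=D_0(\zeta+s)-D_0(\zeta),\qquad P(\zeta)=(\zeta^+)^\gamma,\qquad f=P\,(1+\gamma\chi).$$
Primes denote derivatives in $\zeta$, and we omit the argument $s$. For $\zeta>0$ we have $|\chi|\le1/4$ and $|\zeta\chi'|\le1/4$. Therefore
$$0\le f'\le2\gamma\zeta^{\gamma-1},\qquad f'-\partial_sf=\gamma P\Big(\frac{1+\gamma\chi}\zeta-D_0'\Big).\tag{5.4}$$

We first estimate, for $\zeta\ge\varepsilon$,
$$\mathcal Af:=f'-\partial_sf-qf+\gamma\int_\varepsilon^\infty\big(f(\zeta-y)-f(\zeta)+yf'(\zeta)\big)\,\mu(dy).$$
The integrand equals
$$\begin{aligned}&(1+\gamma\chi(\zeta))\big[P(\zeta-y)-P(\zeta)+yP'(\zeta)\big]+\gamma P(\zeta)\big[\chi(\zeta-y)-\chi(\zeta)+y\chi'(\zeta)\big]\\&\qquad+\gamma\big[P(\zeta-y)-P(\zeta)\big]\big[\chi(\zeta-y)-\chi(\zeta)\big].\end{aligned}$$
The first bracket is non-positive for $y\le\zeta$, by concavity. For $y>\zeta$ it equals $P(\zeta)(\gamma y/\zeta-1)$. Since $|P(\zeta-y)-P(\zeta)|\le P(\zeta)y/\zeta$, the other two terms are bounded by $C\gamma P(\zeta)(1+1/\zeta)y^2$. Using (5.2), (5.4) and $q_1\le C$, we obtain
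$$\frac{\mathcal Af}{\gamma P}\le\Big[\frac1\zeta-\Theta-q_0-D_0'-q_1\Big]+C\gamma(1+\Theta).$$
(The bound $q_1\le C$ holds because $D(0)=0$ and $|D_0'|\le q_0/8$.)

By (5.1), the bracket is at most $-q_1$. It is also asymptotic to $-\Theta(\zeta)$ as $\zeta\downarrow0$. So it is at most $-2\kappa_1(1+\Theta)$ for some $\kappa_1>0$ independent of $\gamma$ and $\varepsilon$. For small $\gamma$, it follows that
$$\mathcal Af\le-\kappa_1\gamma\,\zeta^\gamma(1+\Theta(\zeta)),\qquad\zeta\ge\varepsilon.\tag{5.5}$$

Fix $\alpha$ and $h\in S$, and define
$$\Psi(s,z)=z^++K\alpha^\gamma f(s,z/\alpha),\qquad\Phi(s,x)=\Psi(s,x+\varepsilon)\quad\text{for }x\ge0 .$$
We check Lemma 3.3 with $w(x)=x+\varepsilon+K(x+\varepsilon)^\gamma$. Condition (i) holds because $\chi(0,\cdot)=0$ and $\chi(h,\cdot)\le0$. Condition (ii) follows from (5.4) and the choice of $k$.

For $0\le z\le\varepsilon$, (5.4) also gives
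$$\Psi(s,\varepsilon)-\Psi(s,z)\le\varepsilon-z+2K(\varepsilon^\gamma-z^\gamma)\le k(\varepsilon-z).$$
As $\Psi(s,0)=0$, the extension (3.4) of $\Phi(s,\cdot)$ is at most $\Psi(s,\cdot+\varepsilon)$, for every $a$. Write $z=x+\varepsilon$ and $\zeta=z/\alpha\ge\varepsilon$. Using $c(\alpha)\le\alpha c$, $c=1+\int y\,\nu(dy)$ and (5.5), we get
$$\begin{aligned}\mathcal G^\alpha\Phi-\partial_s\Phi&\le\alpha\Big(1+\int(y-\zeta)^+\nu(dy)\Big)-qz+K\alpha^\gamma\mathcal Af(\zeta)\\&\le\alpha\Big(1+\int_\zeta^\infty y\,\mu(dy)\Big)-qz-K\kappa_1\gamma z^\gamma(1+\Theta(\zeta)).\end{aligned}$$

Let $z_1=\max\{1,\,q^{-1}(1+\int_1^\infty y\,\mu(dy))\}$. If $z\ge z_1$, the sum of the first two terms is non-positive. If $z\le z_1$, the first term is at most $Cz(1+\Theta(\zeta))$ by (5.2). Hence (iii) holds with $K=Cz_1^{1-\gamma}/(\kappa_1\gamma)$. ∎

### 5.3 Lower bound for periods in $B$

Let $Y_t=ct-\sum_{\tau_i\le t}U_i$. This process does not depend on $\omega$. We start with an estimate for one period.

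**Lemma 5.3.** *There exist $\theta\in(0,1)$ and $\rho\in(0,1/4)$ with the following property. For all small $\gamma$, all $\varepsilon<\rho^6$ and all $h\in B$, there is a random variable $R\in\{0\}\cup[\rho/\zeta_0,2]$, determined by the claims in $[0,h]$, such that*

1. *on $\{R>0\}$, we have $\zeta_0+Y_t\ge0$ for $t\le h$ and $\zeta_0+Y_h\ge\zeta_0R$;*
2. *$e^{-qh}\,\mathbb E[R^{\theta\gamma}]\ge1$.*

*Proof.* Call a claim large if it exceeds $\rho^6$, and let $M$ be the compensated sum of the other claims. Then $Y_t$ is at least $t-M_t$ minus the sum of the large claims up to time $t$. Let $A$ be the event that, on $[0,h]$,

- $|M_t|\le\rho$ for all $t$;
- there is at most one large claim;
- a large claim occurring at time $t$ has size at most $\zeta_0+t-2\rho$.

On $A$ we have $\zeta_0+Y_t\ge\rho$ for $t\le h$. Set $R=(\zeta_0+h-\rho)/\zeta_0$ if $A$ occurs with no large claim, $R=\rho/\zeta_0$ on the rest of $A$, and $R=0$ outside $A$. Assertion 1 follows.

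By Doob's inequality and (5.2), the first condition in $A$ fails with probability at most $C\gamma\rho^3/\rho^2$. Large claims arrive at rate $\gamma\Theta(\rho^6)$. Thus, with constants $C_\rho$ that may also depend on $\rho$,
$$\mathbb P(A^c)\le C\gamma\rho+\gamma\int_0^h\Theta(\zeta_0+t-2\rho)\,dt+C_\rho\gamma^2,$$
and $R$ takes its first value with probability at least $1-C_\rho\gamma$. Since $R^{\theta\gamma}\ge1+\theta\gamma\log R$ on $A$,
$$\mathbb E[R^{\theta\gamma}]-e^{qh}\ge\gamma\Big[\theta\log\frac{\zeta_0+h-\rho}{\zeta_0}-\int_0^h\Theta(\zeta_0+t-2\rho)\,dt-(q_0+q_1)h-C\rho\Big]-C_\rho\gamma^2 .$$
By (5.3), we can fix $\theta$ close to $1$ and $\rho$ close to $0$ so that the bracket has a positive lower bound on $B$. Assertion 2 then holds for all small $\gamma$, uniformly in $\varepsilon$ and $h$. ∎

**Proposition 5.4.** *Let $\gamma$ and $\varepsilon$ be as in Lemma 5.3. For all small $\omega$ and every $h\in B$, there is an $h$-admissible strategy from $x=2\varepsilon$ that uses no injections and has value at least $\varepsilon^{\theta\gamma}/4$.*

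*Proof.* Let $R_1,R_2,\dots$ be the independent copies of $R$ associated with the successive periods, and put $\xi_n=\varepsilon R_1\cdots R_n$. Choose $n_0$ with $e^{-qn_0\min B}\le\varepsilon^{\theta\gamma}/2$, and let
$$N=\min\{n:\ \xi_n\notin(0,1)\}\wedge n_0 .$$
The process $e^{-qnh}\xi_n^{\theta\gamma}$ is a submartingale and $\xi_N\le2$. Optional stopping gives
$$\varepsilon^{\theta\gamma}\le2\,\mathbb E\big[e^{-qNh}\mathbf 1_{\{\xi_N\ge1\}}\big]+\tfrac12\varepsilon^{\theta\gamma}.\tag{5.6}$$

Take $\omega$ so small that $\omega n_0H\le\varepsilon$ and $\omega\le\varepsilon(\rho/\zeta_0)^{n_0}/\zeta_0$. For $n<N$, use the retention $\xi_n/\zeta_0$ on $[nh,(n+1)h)$. It lies in $[\underline\alpha,1]$ by the second condition on $\omega$. Afterwards use retention $1$. Close at the first deficit, and pay a single dividend of size $1$ at time $Nh$ if $\xi_N\ge1$.

On $\{\xi_N\ge1\}$, all of $R_1,\dots,R_N$ are positive. We have $c(\alpha)\ge\alpha c-\omega$. By Lemma 5.3(1) and induction on $n<N$, the surplus before the dividend satisfies
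$$X_{nh+t}\ge\frac{\xi_n}{\zeta_0}\big(\zeta_0+Y_{nh+t}-Y_{nh}\big)+\varepsilon-\omega(nh+t)\ge0,\qquad0\le t\le h .$$
In particular, the surplus at time $Nh$ is at least $\xi_N\ge1$, so the dividend can be paid. The bound on the value is (5.6). ∎

*Proof of Theorem 5.1.* Fix $\gamma$ small enough for both propositions. For each $\varepsilon<\rho^6$, choose $k$ as in Proposition 5.2 and $\omega$ as in Proposition 5.4. For $h\in B$, an injection of $2\varepsilon$ at time zero gives
$$v_h(0)\ge\tfrac14\varepsilon^{\theta\gamma}-2\varepsilon-4K\varepsilon^\gamma .$$
For $h'\in S$ we have $v_{h'}(0)\le\varepsilon+K\varepsilon^\gamma$. Since $\theta<1$ and $K$ does not depend on $\varepsilon$, the ratio tends to infinity as $\varepsilon\downarrow0$, uniformly in $h$, $h'$ and $a$. ∎

**Corollary 5.5.** *Fix $h,h'>0$ and $a\in[0,\infty]$. If $h/h'$ is an integer, then $v_h\le v_{h'}$ in every model. Otherwise, $v_h(0)/v_{h'}(0)$ is unbounded over the models with bailout limit $a$.*

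*Proof.* Use Proposition 3.1, and Theorem 5.1 with $S=\{h',2h',\dots\}$ and $B=\{h\}$. ∎

**Remark 5.6.** The strategy in Proposition 5.4 uses no injections, and Proposition 5.2 remains true if injections are forbidden. So the ratio is also unbounded for the pure dividend criterion of [4], at the initial reserve $2\varepsilon$.

The same holds if the surplus may stay in $[-a,0)$ and ruin occurs as soon as it falls below $-a$, as in [1, Section 2]. In that case $X+a$ is an admissible surplus for our problem with bailout limit $0$. With $a=\varepsilon$, the value at $2\varepsilon$ is at most $3\varepsilon+K(3\varepsilon)^\gamma$ for periods in $S$, and the lower bound is unchanged. A change of monetary unit then gives any finite $a>0$.

## 6 Examples

1. *Calendar periods.* The periods used in [1] satisfy $v_1\ge v_3\ge v_6\ge v_{12}$ in every model. In contrast, renewal every $4$ months can be arbitrarily worse than renewal every $6$ months. The same is true of $7$ days compared with $365$ days.

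2. *Inference from worthless contracts.* Suppose that contracts of $6$, $9$ and $20$ months are worthless. Every integer above $43$ is a sum of these numbers, so all contracts of a whole number of months above $43$ are worthless too. The number $43$ is not such a sum. Let $S$ be the union of $[44,\infty)$ and the semigroup generated by $6,9,20$. Theorem 4.1 gives a model in which the three contracts are worthless and $43$-month contracts strictly increase the value.

3. *No threshold structure.* For every closed $E\subset[1,2]$, the set $E\cup[2,\infty)$ is a closed semigroup. Taking $E$ to be a Cantor set, we obtain a model whose profitable periods form infinitely many disjoint open intervals.

## 7 Conclusion

We studied the dependence of the dividend value on the renewal period of proportional reinsurance. One period is at least as good as another in every model exactly when it divides the other. For all other pairs, no comparison holds even up to a constant factor. For $0<a<\infty$, we also identified the sets containing a half-line that occur as sets of worthless periods: they are the closed additive semigroups.

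The claim laws are built for the purpose. The law in Section 4 includes a rare, very large claim, and the models in Section 5 have small loadings, which Proposition 3.1 shows to be necessary for $\eta_1$. We do not know whether $v_h$ is monotone in $h$ for exponential claims. We also leave open the exact description of $Z$ when $a\in\{0,\infty\}$ or when $Z$ contains no half-line.
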